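\documentclass[review,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pol}{Proof of Lemma \ref{lem1}}
\newproof{poc}{Proof of Corollary \ref{cor1}}
\newproof{pot}{Proof of Theorem \ref{thm2}}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\defi}{\triangleq}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{vec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\vA}{\vec{A}} \newcommand{\vB}{\vec{B}} \newcommand{\vG}{\vec{G}}
\newcommand{\vH}{\vec{H}} \newcommand{\vI}{\vec{I}} \newcommand{\vM}{\vec{M}}
\newcommand{\vS}{\vec{S}} \newcommand{\vT}{\vec{T}} \newcommand{\vV}{\vec{V}}
\newcommand{\vX}{\vec{X}} \newcommand{\vZ}{\vec{Z}}
\newcommand{\va}{\vec{a}} \newcommand{\vb}{\vec{b}} \newcommand{\vc}{\vec{c}}
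\newcommand{\vd}{\vec{d}} \newcommand{\ve}{\vec{e}} \newcommand{\vg}{\vec{g}}
\newcommand{\vp}{\vec{p}} \newcommand{\vr}{\vec{r}} \newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}} \newcommand{\vw}{\vec{w}} \newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}} \newcommand{\vz}{\vec{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\dH}{\Delta\vH} \newcommand{\dy}{\Delta\vy} \newcommand{\dvh}{\Delta\vec{h}}
\newcommand{\tH}{\tilde{\vH}} \newcommand{\ty}{\tilde{\vy}}

\begin{document}

\begin{frontmatter}

\title{Minimax Regret Least Squares Estimation Without the \emph{S}-Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Vanli, Donmez and Kozat that minimizing the worst-case linearized regret of a least squares (LS) estimator is a semi-definite programming (SDP) problem. Their proof rests on the complex \emph{S}-procedure with two constraints. We give a short direct proof, in which the two multipliers are read off from a worst-case perturbation. Their feasibility follows from the Cauchy--Schwarz inequality, one scalar quadratic equation and the derivative of the square root. No separation, duality or rank reduction theorem is used, and the proof covers real and complex data for all uncertainty bounds. We also correct two misprints in the original SDP and settle the role of the matrix norm. The SDP is always exact for the Frobenius norm. For the spectral norm, it is exact when all admissible data matrices have full rank, and it becomes exact in general when one multiplier is replaced by a matrix.
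\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns the estimation of a deterministic vector when the data matrix and the output vector are both known only up to bounded perturbations. The robust LS method minimizes the worst-case residual \cite{ghaoui,chandra}. Minimax regret methods instead compare an estimator with one that knows the true model \cite{eldar}. Kalantarova, Donmez and Kozat \cite{kalantarova} applied this idea to the LS residual, linearized the regret, and stated an SDP formulation for real data. The main theorem of Vanli, Donmez and Kozat \cite[Theorem~1]{vanli} gives such a formulation for complex data.

The difficulty in this theorem is that the worst case is the maximum of a convex quadratic function over a product of two balls, so that suitable multipliers need not exist a priori. The proof in \cite{vanli} takes a Schur complement and then establishes a two-block version of Petersen's lemma \cite{petersen}. That step relies on the losslessness of the \emph{S}-procedure for two Hermitian constraints \cite{fradkov,beckeldar}. The latter is a substantial result in itself. It is usually obtained from the convexity of the joint range of three Hermitian forms and a separation argument, or from SDP duality and rank reduction; see \cite{polik} for a survey. The inner maximization is also a quadratic matrix program, for which general exactness theorems are available \cite{beckqmp,wang}. These again pass through a semi-definite relaxation and its dual.

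We avoid these tools by using one feature of the LS problem: both linear terms of the regret are built from the nominal LS residual, which is orthogonal to the columns of the data matrix. Two of the underlying ideas are known. Taking the multipliers at a global optimum, and testing them against a second point, is the classical treatment of the trust region problem with one ball \cite{gay,sorensen}. Moving in a direction orthogonal to the linear terms is a standard device for proving that relaxations are tight \cite{beckconv,jeyakumar,wang}. Here we make such a move in the space of residuals, where a single step handles both balls at once.

The paper makes three contributions. \emph{i)} We give an elementary and self-contained proof of the theorem of \cite{vanli}, after correcting two misprints in its statement. \emph{ii)} The proof provides explicit multipliers and applies unchanged to real data. \emph{iii)} The notation of \cite{vanli} specifies the spectral norm, whereas its proof treats the Frobenius norm. We treat both and show that they can give different answers.

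Section \ref{sec:system} describes the problem. Section \ref{sec:main} presents the theorem, which is proved in \ref{app}. Section \ref{sec:spec} deals with the spectral norm and is not needed for that proof. Section \ref{sec:ex} contains two examples, and Section \ref{sec:conc} closes the paper.

\section{System Overview}\label{sec:system}
\subsection{Notation}
The field $\F$ is either $\mathbb{R}$ or $\mathbb{C}$. We write $(\cdot)^T$, $(\cdot)^H$ and $(\cdot)^+$ for the transpose, the conjugate transpose and the pseudo-inverse. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ denotes the Frobenius norm. Positive semi-definiteness is written $\vM\geq0$. Column stacking and the Kronecker product are denoted by $\col(\cdot)$ and $\otimes$, and $(\vu;\vv)$ is the column vector with blocks $\vu$ and $\vv$. References to \cite{vanli} are to its arXiv version.

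\subsection{Problem Description}
We are given a full rank matrix $\vH\in\F^{m\times n}$ with $m\geq n$, a vector $\vy\in\F^m$, and bounds $\delta_H,\delta_Y\geq0$. The true data are $\tH=\vH+\dH$ and $\ty=\vy+\dy$. Let $\dvh\defi\col(\dH)$ and
\[
\vx_0\defi\vH^+\vy,\qquad \vb\defi\vy-\vH\vx_0,\qquad \kappa\defi\norm{\vb}^2,\qquad \vd\defi-\col(\vb\vx_0^H).
\]
The normal equations say that $\vb^H\vH=\vec{0}$. Hence the first order change in the optimal LS cost $\kappa$ is $2\re\{\vb^H(\dy-\dH\vx_0)\}$, since the change in $\vx_0$ contributes nothing. The linearized regret, which is the subject of \cite[Theorem~1]{vanli}, is therefore
\begin{equation}\label{eq:regret}
\R(\vx;\dH,\dy)\defi\|\tH\vx-\ty\|^2-\kappa-2\re\{\vd^H\dvh+\vb^H\dy\}.
\end{equation}
The aim is to minimize, over $\vx\in\F^n$, one of the worst-case regrets
\[
J_F(\vx)\defi\max_{\norm{\dH}_F\leq\delta_H,\ \norm{\dy}\leq\delta_Y}\R(\vx;\dH,\dy),\qquad
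J_S(\vx)\defi\max_{\norm{\dH}\leq\delta_H,\ \norm{\dy}\leq\delta_Y}\R(\vx;\dH,\dy).
\]
Discarding the perturbations for which $\tH$ loses rank changes neither supremum, because $\vH+t\dH$ has full rank for all but finitely many real $t$. The argument in \cite{vanli} imposes the bound $\delta_H$ on the vector $\dvh$, so it concerns $J_F$. We begin with this case.

\section{Unstructured Robust Least Squares Estimation}\label{sec:main}
In this section, we give the SDP formulation for $J_F$ and the one lemma that its proof needs. For a given $\vx$, let $\vr\defi\vH\vx-\vy$ and $\vX\defi\vx^T\otimes\vI$, so that $\dH\vx=\vX\dvh$. To treat the two perturbations together, we set
\begin{align*}
\vA_1&\defi-\delta_Y\vI, & \vc_1&\defi\delta_Y\vb, & a_1&\defi\delta_Y,\\
\vA_2&\defi\delta_H\vX, & \vc_2&\defi\delta_H\vd, & a_2&\defi\delta_H\norm{\vx},
\end{align*}
and $\vg_i(\vu)\defi\vA_i^H\vu-\vc_i$ for $\vu\in\F^m$. Since $\vX^H\vu=\col(\vu\vx^H)$, we have $\|\vA_i^H\vu\|=a_i\norm{\vu}$ and
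\begin{equation}\label{eq:g}
\vg_1(\vu)=-\delta_Y(\vu+\vb),\qquad \vg_2(\vu)=\delta_H\col(\vu\vx^H+\vb\vx_0^H).
\end{equation}

\begin{lem}\label{lem1}
For every $\vu\in\F^m$ and $s>0$, there is a vector $\vu'\in\F^m$ with
\[
\norm{\vu'}^2=\norm{\vu}^2+s,\qquad \vb^H\vu'=\vb^H\vu,\qquad \re\{\vr^H\vu'\}\geq\re\{\vr^H\vu\}.
\]
It satisfies $\norm{\vg_i(\vu')}^2=\norm{\vg_i(\vu)}^2+a_i^2s$ for $i=1,2$.
\end{lem}

\begin{pol}
Let $\vw$ be a unit vector in the range of $\vH$, so that $\vb^H\vw=0$. The equation $t^2+2t\re\{\vw^H\vu\}=s$ has a positive root and a negative root. Choose a root with $t\re\{\vr^H\vw\}\geq0$ and put $\vu'=\vu+t\vw$. This gives the three displayed properties. The last claim follows because, by \eqref{eq:g}, $\norm{\vg_i(\vu)}^2-a_i^2\norm{\vu}^2$ depends on $\vu$ only through $\vb^H\vu$. \hfill$\square$
\end{pol}

\begin{thm}\label{thm1}
Let $\vx\in\F^n$ and $\gamma\in\mathbb{R}$. Then $J_F(\vx)\leq\gamma$ if and only if there exist $\tau_1,\tau_2\geq0$ such that
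\begin{equation}\label{eq:lmi}
\vM\defi\begin{bmatrix}
\gamma+\kappa-\tau_1-\tau_2 & (\vH\vx-\vy)^H & \delta_Y\vb^H & \delta_H\vd^H\\
\vH\vx-\vy & \vI & -\delta_Y\vI & \delta_H\vX\\
\delta_Y\vb & -\delta_Y\vI & \tau_1\vI & \vec{0}\\
\delta_H\vd & \delta_H\vX^H & \vec{0} & \tau_2\vI
\end{bmatrix}\geq0.
\end{equation}
Consequently, the problem $\min_{\vx}J_F(\vx)$ has the same optimal value and the same optimal vectors $\vx$ as the SDP problem
\begin{equation}\label{eq:sdp}
\min_{\vx,\gamma,\tau_1,\tau_2}\gamma\quad\text{subject to}\quad\tau_1\geq0,\ \tau_2\geq0,\ \vM\geq0.
\end{equation}
\end{thm}

We prove Theorem \ref{thm1} in \ref{app}.

\begin{rmk}\label{rmk:misprints}
The matrix printed in \cite{vanli} differs from \eqref{eq:lmi} in two respects. First, it has $\vX=\vx^H\otimes\vI$, although the identity $\dH\vx=\vX\dvh$ used there requires the plain transpose. Second, it has $\vy-\vH\vx$ in place of $\vH\vx-\vy$. With that sign the statement is false, as shown in Section \ref{sec:ex}. The sign in \eqref{eq:lmi} and the Frobenius norm both agree with the earlier formulation in \cite{kalantarova}.
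\end{rmk}

\begin{rmk}
Remark 1 of \cite{vanli} rules out real data, because the real \emph{S}-procedure with two constraints is lossy in general. Theorem \ref{thm1} shows that no loss occurs in this problem. For $m\geq2$, this is in line with \cite{beckqmp}, since the inner problem is a quadratic matrix program of order $m$ with two constraints. The cases $\delta_Y=0$ and $\delta_H=0$, which are Corollaries 1 and 2 of \cite{vanli}, are included in our proof.
\end{rmk}

\section{Robust Least Squares Estimation Under a Spectral Norm Bound}\label{sec:spec}
In this section, we turn to $J_S$. The theorem in \cite{vanli} assumes that $\tH$ has full rank. If this holds for every admissible perturbation, then the same SDP solves the spectral norm problem, and its solution is explicit. To see this, we put $\vz\defi\vx-\vx_0$ and expand \eqref{eq:regret}, using $\vb^H\vH=\vec{0}$, to obtain
\begin{equation}\label{eq:centered}
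\R(\vx;\dH,\dy)=\norm{\vH\vz+\dH\vx-\dy}^2-2\re\{\vb^H\dH\vz\}.
\end{equation}

\begin{cor}\label{cor1}
Suppose that $\vH+\dH$ has full rank whenever $\norm{\dH}\leq\delta_H$. Then $\min_{\vx}J_S(\vx)$ and the SDP problem \eqref{eq:sdp} both have the optimal value $(\delta_H\norm{\vx_0}+\delta_Y)^2$ and the unique optimal vector $\vx=\vx_0$.
\end{cor}

\begin{poc}
Let $\rho\defi\delta_H\norm{\vx_0}+\delta_Y$. By \eqref{eq:centered}, $J_S(\vx_0)\leq\rho^2$. For any $\vx$, choose a unit vector $\vw$ in the range of $\vH$ with $\vH\vz=\norm{\vH\vz}\vw$. As in \cite{ghaoui,chandra}, take the aligned perturbations $\dy=-\delta_Y\vw$ and $\dH=\delta_H\vw\vx^H/\norm{\vx}$, with $\dH=\vec{0}$ if $\vx=\vec{0}$. Then \eqref{eq:centered} gives
\[
J_S(\vx)\geq J_F(\vx)\geq(\norm{\vH\vz}+\delta_H\norm{\vx}+\delta_Y)^2.
\]
If $\vz\neq\vec{0}$, then $\norm{\vH\vz}>\delta_H\norm{\vz}$, since otherwise $\dH=-\vH\vz\vz^H/\norm{\vz}^2$ would be admissible and give $\tH\vz=\vec{0}$. By the triangle inequality, the lower bound therefore exceeds $\rho^2$ for $\vx\neq\vx_0$, and it equals $\rho^2$ at $\vx_0$. Thus $J_S$ and $J_F$ both have the minimum $\rho^2$, attained only at $\vx_0$, and Theorem \ref{thm1} applies. \hfill$\square$
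\end{poc}

For larger $\delta_H$, the SDP problem \eqref{eq:sdp} can underestimate $\min_{\vx}J_S(\vx)$; see Section \ref{sec:ex}. The argument of \ref{app} still gives an exact SDP if $\tau_2$ is replaced by a matrix.

\begin{thm}\label{thm2}
Let $\vM_S$ be obtained from $\vM$ by replacing $\tau_2$ in the first entry with $\tr(\vT)$, and the block $\tau_2\vI$ with $\vT^T\otimes\vI$. Then $J_S(\vx)\leq\gamma$ if and only if $\vM_S\geq0$ for some $\tau_1\geq0$ and some $n\times n$ matrix $\vT\geq0$.
\end{thm}

\begin{pot}
We use the notation of \ref{app}, with $\vg_2(\vu)=\col(\vG(\vu))$, $\vv_2=\col(\vV)$, and the constraint $\norm{\vV}\leq1$. Since $(\vT^T\otimes\vI)\vv_2=\col(\vV\vT)$, identity \eqref{eq:form} holds for $\vM_S$ with $\tau_2(1-\norm{\vv_2}^2)$ replaced by $\tr(\vT(\vI-\vV^H\vV))\geq0$. Sufficiency follows by taking $\vu=\ve(\vv)$.

For necessity, the singular value decomposition shows that, for any matrix $\vG$,
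\begin{equation}\label{eq:nuc}
\max_{\norm{\vV}\leq1}\re\tr(\vV^H\vG)=\tr\big((\vG^H\vG)^{1/2}\big).
\end{equation}
A maximizer maps each right singular vector with a nonzero singular value to the matching left singular vector, so it satisfies $\vV(\vG^H\vG)^{1/2}=\vG$. Let $\gamma=J_S(\vx)$, define $\vv_*$, $\vu_*$ and $\tau_1$ as in \ref{app}, and put $\vT\defi(\vG(\vu_*)^H\vG(\vu_*))^{1/2}$. Then $\vV_*\vT=\vG(\vu_*)$ and $\tr(\vT(\vI-\vV_*^H\vV_*))=0$. These relations replace \eqref{eq:kkt} for $i=2$ and give $\vM_S\vxi_*=\vec{0}$. It remains to check the quadratic form of $\vM_S$ on vectors with first entry zero.

Let $\va\defi\delta_H\vx$, fix $\vp\in\F^n$, and apply Lemma \ref{lem1} to $\vu_*$. With
\[
\vB\defi\begin{bmatrix}\vT\\ \sqrt{s}\,\va^H\end{bmatrix},\qquad
\vZ\defi\begin{bmatrix}\vI-\frac{s}{2}\vp\vp^H\\ \sqrt{s}\,\vp^H\end{bmatrix},
\]
we have $\vG(\vu')^H\vG(\vu')=\vT^2+s\va\va^H=\vB^H\vB$ by \eqref{eq:g}, and $\vZ^H\vZ=\vI+O(s^2)$. Testing \eqref{eq:nuc} for $\vB$ with $\vZ/\norm{\vZ}$ gives
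\[
2\tr\big((\vB^H\vB)^{1/2}\big)\geq2\tr(\vT)+s\big(2\re\{\va^H\vp\}-\vp^H\vT\vp\big)-O(s^2).
\]
Now \eqref{eq:max} holds with $\norm{\vg_2(\vu)}$ replaced by $\tr((\vG(\vu)^H\vG(\vu))^{1/2})$, again with equality at $\vu_*$. Comparing $\vu'$ with $\vu_*$, we obtain
\[
2\Big(\sqrt{\tau_1^2+\delta_Y^2s}-\tau_1\Big)+s\big(2\re\{\va^H\vp\}-\vp^H\vT\vp\big)\leq s+O(s^2).
\]
Divide by $s$ and let $s\downarrow0$. This shows that $\tau_1>0$ if $\delta_Y>0$, and that $\theta+2\re\{\va^H\vp\}-\vp^H\vT\vp\leq1$, where $\theta\defi\delta_Y^2/\tau_1$ if $\delta_Y>0$ and $\theta\defi0$ otherwise. Since $\vp$ is arbitrary and $\vT\geq0$, it follows that
\[
\vS\defi\begin{bmatrix}1-\theta&\va^H\\ \va&\vT\end{bmatrix}\geq0.
\]
Finally, $\tau_1\norm{\vv_1}^2-2\delta_Y\re\{\vu^H\vv_1\}\geq-\theta\norm{\vu}^2$. Hence the form of $\vM_S$ at any vector $(0;\vu;\vv_1;\col(\vV))$ is at least
\[
(1-\theta)\norm{\vu}^2+2\re\{\vu^H\vV\va\}+\tr(\vV\vT\vV^H)=\tr\big([\vu\ \ \vV]\,\vS\,[\vu\ \ \vV]^H\big)\geq0.
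\]
Thus $\vM_S\geq0$, and this persists for larger $\gamma$. \hfill$\square$
\end{pot}

\section{Numerical Examples}\label{sec:ex}
We give two examples that can be checked by hand, over either field. The first shows that the sign correction in Remark \ref{rmk:misprints} is necessary. Let $\vH=[1\ \ 0]^T$, $\vy=[0\ \ 1]^T$, $\delta_H=0$ and $\delta_Y=1$. Then $\vb=\vy$, and the minimax value is $1$ for both norms by Corollary \ref{cor1}. If $\vH\vx-\vy$ is replaced by $\vy-\vH\vx$ in \eqref{eq:lmi}, the quadratic form at $(1;-2\vb;-\vb;\vec{0})$ equals $\gamma-5-\tau_2$ for every $\vx$. That SDP therefore has value at least $5$.

The second example shows that the rank assumption in Corollary \ref{cor1} cannot be dropped. Let $\delta_H=1$, $\delta_Y=0$ and
\[
\vH=\begin{bmatrix}1&0\\0&0.1\\0&0\end{bmatrix},\qquad
\vy=\begin{bmatrix}2\\0.2\\2\end{bmatrix},\qquad
\dH_0=\begin{bmatrix}-1&0\\0&0\\0&1\end{bmatrix}.
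\]
Here $\vx_0=[2\ \ 2]^T$, $\vb=[0\ \ 0\ \ 2]^T$ and $\norm{\dH_0}=1$. Using $\dH_0$ in \eqref{eq:centered}, we find for every $\vx$ that
\[
J_S(\vx)\geq4+0.01|z_2|^2+|z_2+2|^2-4\re\{z_2\}\geq8.
\]
On the other hand, let $\vx=[2\ \ 1]^T$, so that $\vz=[0\ \ {-1}]^T$, and let $\norm{\dH}_F\leq1$. We have $2|\vb^H\dH\vz|\leq3\norm{\dH\vz}^2+4/3$, and the largest eigenvalue of $\vx\vx^H+3\vz\vz^H$ is $6$. Hence \eqref{eq:centered} gives
\[
\R\leq0.01+0.2\sqrt5+\norm{\dH\vx}^2+3\norm{\dH\vz}^2+\tfrac43\leq0.01+0.2\sqrt5+6+\tfrac43<7.8.
\]
By Theorem \ref{thm1}, the value of \eqref{eq:sdp} is below $7.8$, whereas $\min_{\vx}J_S(\vx)\geq8$.

\section{Conclusion}\label{sec:conc}
We have derived the SDP formulation of unstructured minimax regret LS estimation directly, for real and complex data. A worst-case perturbation supplies the multipliers and a null vector of the constraint matrix, and one step orthogonal to the nominal residual shows that this matrix is positive semi-definite. Under a spectral norm bound, the same SDP is exact when all admissible data matrices have full rank, and a matrix multiplier makes it exact for every bound.

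\appendix
\section{Proof of Theorem 1}\label{app}
Fix $\vx$. The admissible perturbations are $\dy=\delta_Y\vv_1$ and $\dvh=\delta_H\vv_2$, where $\vv=(\vv_1;\vv_2)$ satisfies $\norm{\vv_1}\leq1$ and $\norm{\vv_2}\leq1$. The residual $\tH\vx-\ty$ and the regret \eqref{eq:regret} become
\[
\ve(\vv)\defi\vr+\vA_1\vv_1+\vA_2\vv_2,\qquad \R(\vv)=\norm{\ve(\vv)}^2-\kappa-2\sum_i\re\{\vc_i^H\vv_i\}.
\]
For $\vu\in\F^m$, let $q(\vu)\defi2\re\{\vr^H\vu\}-\norm{\vu}^2-\kappa$ and $\vxi\defi(1;-\vu;\vv_1;\vv_2)$. Multiplying out gives the two identities
\begin{align}
K(\vu,\vv)&\defi\R(\vv)-\norm{\vu-\ve(\vv)}^2=q(\vu)+2\sum_i\re\{\vv_i^H\vg_i(\vu)\},\label{eq:K}\\
\vxi^H\vM\vxi&=\gamma-K(\vu,\vv)-\sum_i\tau_i\big(1-\norm{\vv_i}^2\big).\label{eq:form}
\end{align}
If $\vM\geq0$ and $\tau_1,\tau_2\geq0$, then \eqref{eq:form} with $\vu=\ve(\vv)$ gives $\R(\vv)\leq\gamma$ for every admissible $\vv$.

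For the converse we may take $\gamma=J_F(\vx)$, since increasing $\gamma$ preserves \eqref{eq:lmi}. By compactness, there is an admissible $\vv_*$ with $\R(\vv_*)=\gamma$. We choose
\[
\vu_*\defi\ve(\vv_*),\qquad \tau_i\defi\norm{\vg_i(\vu_*)}.
\]
By definition, $K(\vu,\vv)\leq\gamma$ for all $\vu$ and all admissible $\vv$, with equality at $(\vu_*,\vv_*)$. Maximizing the right side of \eqref{eq:K} over $\vv$ by the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:max}
q(\vu)+2\sum_i\norm{\vg_i(\vu)}\leq\gamma\quad\text{for all }\vu,\text{ with equality at }\vu_*.
\end{equation}
Since $\vv_*$ attains this maximum for $\vu=\vu_*$, the equality case gives
\begin{equation}\label{eq:kkt}
\vg_i(\vu_*)=\tau_i\vv_{*i},\qquad \tau_i\big(1-\norm{\vv_{*i}}^2\big)=0,
\end{equation}
both relations being trivial if $\tau_i=0$.

Next, apply Lemma \ref{lem1} to $\vu_*$. The resulting vector has $q(\vu')\geq q(\vu_*)-s$, so \eqref{eq:max} yields
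\[
\sum_i\frac{2}{s}\Big(\sqrt{\tau_i^2+a_i^2s}-\tau_i\Big)\leq1\quad\text{for all }s>0.
\]
The terms are nonnegative, and a term with $\tau_i=0<a_i$ would be unbounded as $s\downarrow0$. Hence $\tau_i>0$ whenever $a_i>0$, and in the limit
\begin{equation}\label{eq:key}
\sum_{i:\,a_i>0}\frac{a_i^2}{\tau_i}\leq1.
\end{equation}

Now let $\vxi_*\defi(1;-\vu_*;\vv_{*1};\vv_{*2})$. The last three blocks of $\vM\vxi_*$ are $\ve(\vv_*)-\vu_*$ and $\tau_i\vv_{*i}-\vg_i(\vu_*)$, $i=1,2$, and they all vanish. The first entry therefore equals $\vxi_*^H\vM\vxi_*$, which is zero by \eqref{eq:form} and \eqref{eq:kkt}. Thus $\vM\vxi_*=\vec{0}$. Subtracting a multiple of $\vxi_*$ from a vector does not change the quadratic form of $\vM$, so it suffices to check this form at vectors $(0;\vu;\vv_1;\vv_2)$ with arbitrary $\vu$, $\vv_1$, $\vv_2$. There it equals
\begin{align*}
\norm{\vu}^2+\sum_i\big(\tau_i\norm{\vv_i}^2+2\re\{\vu^H\vA_i\vv_i\}\big)
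&\geq\norm{\vu}^2+\sum_i\big(\tau_i\norm{\vv_i}^2-2a_i\norm{\vu}\norm{\vv_i}\big)\\
&\geq\Big(1-\sum_{i:\,a_i>0}\frac{a_i^2}{\tau_i}\Big)\norm{\vu}^2,
\end{align*}
which is nonnegative by \eqref{eq:key}. Hence $\vM\geq0$. Minimizing over $\vx$ and $\gamma$ gives the statement about \eqref{eq:sdp}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ghaoui} L. El Ghaoui, H. Lebret, Robust solutions to least-squares problems with uncertain data, SIAM J. Matrix Anal. Appl. 18 (1997) 1035--1064.

\bibitem{chandra} S. Chandrasekaran, G. H. Golub, M. Gu, A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties, SIAM J. Matrix Anal. Appl. 19 (1998) 235--252.

\bibitem{eldar} Y. C. Eldar, N. Merhav, A competitive minimax approach to robust estimation of random parameters, IEEE Trans. Signal Process. 52 (2004) 1931--1946.

\bibitem{kalantarova} N. Kalantarova, M. A. Donmez, S. S. Kozat, A novel robust approach to least squares problems with bounded data uncertainties, arXiv:1203.4160 (2012).

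\bibitem{vanli} N. D. Vanli, M. A. Donmez, S. S. Kozat, Robust least squares methods under bounded data uncertainties, Digital Signal Processing 36 (2015) 82--92; arXiv:1311.6402.

\bibitem{petersen} I. R. Petersen, A stabilization algorithm for a class of uncertain linear systems, Systems Control Lett. 8 (1987) 351--357.

\bibitem{fradkov} A. L. Fradkov, V. A. Yakubovich, The \emph{S}-procedure and duality relations in nonconvex problems of quadratic programming, Vestnik Leningrad Univ. Math. 6 (1979) 101--109 (Russian original 1973).

\bibitem{beckeldar} A. Beck, Y. C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, SIAM J. Optim. 17 (2006) 844--860.

\bibitem{polik} I. P\'olik, T. Terlaky, A survey of the S-lemma, SIAM Review 49 (2007) 371--418.

\bibitem{beckqmp} A. Beck, Quadratic matrix programming, SIAM J. Optim. 17 (2007) 1224--1238.

\bibitem{wang} A. L. Wang, F. K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs, arXiv:1911.09195 (2019).

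\bibitem{gay} D. M. Gay, Computing optimal locally constrained steps, SIAM J. Sci. Statist. Comput. 2 (1981) 186--197.

\bibitem{sorensen} D. C. Sorensen, Newton's method with a model trust region modification, SIAM J. Numer. Anal. 19 (1982) 409--426.

\bibitem{beckconv} A. Beck, Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming, J. Optim. Theory Appl. 142 (2009) 1--29.

\bibitem{jeyakumar} V. Jeyakumar, G. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, arXiv:1309.3000 (2013).

\end{thebibliography}

\end{document}
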